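# Exact Recovery without Perfect Simple Structure using Monotone Concave Component Loss Functions: The Orthogonal Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jennrich (2004) proved that a loading matrix with perfect simple structure minimizes, among its orthogonal rotations, every criterion defined by a concave component loss function (CLF). That result requires every item to be pure, that is, to load on one factor only. We weaken this requirement for row-normalized loadings and CLFs that are nondecreasing and concave in the absolute loading. Suppose that in each pair of columns more than one third of the nonzero loadings belong to pure items. Then the loading matrix is the global minimizer of every such nonconstant criterion, and it is unique up to the order and signs of its columns. Nothing is assumed about the sizes or signs of the cross-loadings or the number of factors on which an item loads. The fraction one third cannot be reduced for any rotation method. We also determine which CLFs that are concave in the squared loading have a guarantee of this kind for some fraction less than one. Quartimax, minimum entropy, the Katz and Rohlf criteria, and the linear right constant criteria do not.

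**Key words:** Factor analysis, component loss criteria, cross-loadings, global minima, $L^q$ rotation, pure items, sorted absolute loading plots.

## 1 Introduction

Thurstone's (1947) simple structure allows an item to load on several factors. The basic guarantee for analytic rotation does not. Building on Katz and Rohlf (1974) and Rozeboom (1991), Jennrich (2004) studied criteria obtained by summing a component loss function (CLF) over the squared loadings. His Theorem 3 says that if the CLF is concave, a rotation with perfect simple structure is a global minimizer. A single cross-loading puts a matrix outside this theorem. His result for Thurstone simple structure gives only a local minimizer.

Jennrich (2006) extended the perfect simple structure theorem to oblique rotation, using CLFs that are nondecreasing and concave in the absolute loading. These are called monotone concave. Liu, Wallin, Chen, and Moustaki (2023) added uniqueness for the losses $|\lambda|^q$, $0<q\le1$. Their consistency theory assumes that the true matrix is the unique global minimizer (their condition C3). They prove this under perfect simple structure and show by example that it can fail otherwise. Dallakyan and Pourahmadi (2026) give an algorithm for the orthogonal version of these criteria.

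The closest result that allows cross-loadings is that of Cui, Chen, Ouyang, and Xu (2026). They show that smooth symmetric criteria can be biased, and that folded concave losses make a sparse matrix with enough pure items a strict local minimizer. They allow oblique rotation and many complex items. Their conclusion is local, however, and the loss must be tuned to a lower bound on the nonzero loadings.

Other results concern different settings. Rohe and Zeng (2023) prove consistency of varimax under distributional assumptions, and Freyaldenhoven (2025) studies an $\ell_1$ criterion without the orthogonality constraint. In dictionary learning, Gribonval and Schnass (2010) give conditions for local $\ell_1$ recovery. Wang, Wu, and Yu (2020) show that even a sharp local minimum at the truth need not be global.

We give a condition for global recovery that depends only on the pattern of zeros. After row normalization, it is enough that pure items supply more than one third of the nonzero loadings in each pair of columns. This works for every monotone concave CLF and any number of factors, and there is no parameter to tune (Theorem 2). No method can reduce the fraction (Theorem 3). The proof rests on an inequality that limits how much one complex item can gain from a rotation (Theorem 1). We then return to the larger class of concave CLFs and find which of them tolerate a positive proportion of complex items (Theorem 4).

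## 2 Concave CLFs and pure items

Let $\Lambda$ be a $p$ by $k$ loading matrix, $k\ge2$. Its rotations are the matrices $\Lambda T$ with $T$ orthogonal. Unless stated otherwise, $\Lambda$ is *normalized*, meaning that its rows have length one. Normalization (Kaiser, 1958) commutes with rotation and preserves zeros, so it may be applied to any initial matrix after zero rows are deleted.

A CLF $h$ defines the criterion
$$Q(\Lambda)=\sum_i\sum_r h(\lambda_{ir}^2)=\sum_i\sum_r g(|\lambda_{ir}|),\qquad g(t)=h(t^2).$$
Adding an affine function to $h$ does not change the minimizers. By a *concave CLF* we will mean a concave, nondecreasing, nonlinear $h$ on $[0,1]$ with $h(0)=0$. Every concave function that is not affine and has finite slope at $1$ is equivalent to one of these.

A row is *pure* if it has one nonzero element and *complex* otherwise. Let $m_r$ and $n_r$ be the numbers of pure and of complex rows with a nonzero loading in column $r$. Perfect simple structure means that every $n_r$ is zero.

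For a vector $u$ let $G(u)=\sum_j g(|u_j|)$, and for a unit vector let $F(u)=G(u)-g(1)$. If $t_r$ is the $r$-th row of $T$, then $F(t_r)$ is what the rotation costs a pure item on factor $r$. Put
$$S(T)=\sum_r F(t_r).$$
We also use
$$H(w)=h(1)-h(1-w),\qquad \varphi(w)=h(w)-H(w),\qquad \gamma=2-\frac{h(1)}{h(1/2)}.$$
The function $H$ is convex with $H(0)=0$, and hence superadditive. The function $\varphi$ is concave and symmetric about $1/2$, and hence nondecreasing on $[0,1/2]$. Also $0<\gamma\le1$.

Call a component of a unit vector *dominant* if its square exceeds $1/2$. An orthogonal matrix has at most one dominant element in each row and each column. The first lemma is a quantitative form of the argument behind Jennrich's theorem.

**Lemma 1:** Let $h$ be a concave CLF, let $u$ be a unit vector whose largest squared component is $u_l^2$, and let $w=\min(1-u_l^2,1/2)$. Then
$$\gamma h(w)\le\varphi(w)\le F(u)\le\sum_{j\ne l}\varphi(u_j^2).$$

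**Proof:** Concavity gives
$$H(w)\le 2wH(1/2)=2w(1-\gamma)h(1/2)\le(1-\gamma)h(w),$$
which is the first inequality. If $u_l$ is dominant, the second follows from subadditivity of $h$. Otherwise it follows by summing $h(u_j^2)\ge2u_j^2h(1/2)$. The third follows from superadditivity of $H$. ∎

In particular $S(T)\ge0$, with equality only if $T$ is a signed permutation matrix. The next lemma says that no row accounts for more than half of $S(T)$.

**Lemma 2:** For a concave CLF, an orthogonal $T$, and any $r$, we have $F(t_r)\le S(T)/2$.

**Proof:** Let the largest squared element of $t_r$ be in column $l$. Pair the rows $s\ne r$ one to one with the columns $j\ne l$, so that a row with a dominant element outside column $l$ is paired with the column of that element.

Let $s$ be paired with $j$, and note that $t_{rj}^2\le1/2$. If $t_s$ has no dominant element, then $F(t_s)\ge\varphi(1/2)\ge\varphi(t_{rj}^2)$. If $t_{si}$ is dominant, then $i$ is $j$ or $l$, so $1-t_{si}^2\ge t_{ri}^2\ge t_{rj}^2$. Again $F(t_s)\ge\varphi(t_{rj}^2)$. Summing and using Lemma 1 gives $\sum_{s\ne r}F(t_s)\ge F(t_r)$. ∎

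These lemmas reduce recovery of a matrix to an inequality for one row.

**Lemma 3:** Let $h$ be a concave CLF, $T$ an orthogonal matrix, and $\kappa>0$. Suppose that every unit row vector $x$ satisfies
$$\kappa\,[G(x)-G(xT)]\le\sum_{r:\,x_r\ne0}F(t_r).\tag{1}$$
Then every normalized $\Lambda$ satisfies
$$Q(\Lambda T)-Q(\Lambda)\ge\frac{S(T)}2\,\min_{r\ne s}\Big(m_r+m_s-\frac{n_r+n_s}{\kappa}\Big).$$

**Proof:** Let $e_r=m_r-n_r/\kappa$ and number the factors so that $e_1\le e_2\le\cdots\le e_k$. Apply (1) to each complex row and add the costs of the pure rows. This gives
$$Q(\Lambda T)-Q(\Lambda)\ge\sum_re_rF(t_r)\ge e_1F(t_1)+e_2\,[S(T)-F(t_1)].$$
By Lemma 2 the right side is at least $(e_1+e_2)S(T)/2$. ∎

## 3 Monotone concave CLFs

A CLF is *monotone concave* if $g$ itself is concave and nondecreasing on $[0,1]$, with $g(0)=0<g(1)$. Every such CLF is a concave CLF. Examples are the linear CLF $g(t)=t$, the powers $t^q$ for $0<q<1$, the function $1-e^{-t}$, and the truncated losses $\min(t,b)$. Continuity at zero is not required, so the number of nonzero loadings is also an example.

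### 3.1 The gain from a complex item

**Theorem 1:** For a monotone concave CLF, an orthogonal $T$, and a unit row vector $x$,
$$G(x)-G(xT)\le\frac12\sum_{r:\,x_r\ne0}F(t_r).\tag{2}$$

We bound the left side in two ways, and the two bounds add up to the sum on the right. Two estimates needed for the second bound are proved in the Appendix.

**Proof:** We begin with a standard reduction from the theory of majorization (Marshall, Olkin, and Arnold, 2011). Inequality (2) is linear in $g$ and involves its values at finitely many points. The piecewise linear interpolant of $g$ at these points, together with $0$ and $1$, is a nonnegative combination of functions $\min(t,b)$. Thus we may assume
$$g(t)=\min(t,b),\qquad 0<b\le1.$$

Let $y=xT$. After changing signs of rows and columns of $T$ we may assume $x\ge0$ and $y\ge0$. Let $U=\{r:x_r\neq0\}$ have $n$ elements. Let $a_j=(t_{rj})_{r\in U}$ be the $j$-th column of $T$ restricted to $U$, let $a_j^+$ be its positive part, and let $\omega_j$ be its squared length. Then $\omega_j\le1$, $\sum\omega_j=n$, and
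$$\sum_{r\in U}F(t_r)=\sum_j\,[G(a_j)-b\omega_j]=\sum_jB_j+\sum_jW_j,$$
where
$$B_j=G(y_ja_j^+)-g(y_j),\qquad W_j=G(a_j)-b\omega_j-B_j.$$
It is enough to show that $\sum B_j$ and $\sum W_j$ are each at least $G(x)-G(y)$.

We have $x_r=\sum_jt_{rj}y_j\le\sum_jt_{rj}^+y_j$. Since $g$ is nondecreasing and subadditive, $G(x)\le\sum_jG(y_ja_j^+)$. This is the bound for $\sum B_j$.

For the other bound, define on $[0,1]^2$
$$D(\xi,\eta)=\begin{cases}g(\xi)+g\big(\sqrt{1-\xi^2+\eta^2}\big)-g(\eta)-g(1),&\xi>\eta,\\0,&\xi\le\eta,\end{cases}$$
and let
$$D^*(\eta)=2g\Big(\sqrt{(1+\eta^2)/2}\Big)-g(\eta)-g(1).$$
Concavity of $h$ gives $D^*(\eta)\ge0$ and $D^*(\eta)\ge D(\xi,\eta)$. Lemma 4, applied to a rearrangement of $x$, shows that every one to one assignment $\pi$ of the rows in $U$ to columns satisfies
$$G(x)-G(y)\le\sum_{r\in U}D(x_r,y_{\pi(r)}).\tag{3}$$
Lemma 6 shows that
$$\begin{aligned}W_j&\ge D(x_r,y_j)&&\text{if } r\in U\text{ and }t_{rj}\text{ is dominant},\\ W_j&\ge\omega_jD^*(y_j)&&\text{if no }t_{rj}\text{ with }r\in U\text{ is dominant}.\end{aligned}\tag{4}$$

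Suppose that $n_0$ rows in $U$ have a dominant element. Assign each of them to the column of that element, and let $J$ be the set of remaining columns. Assign the other $n-n_0$ rows to the columns in $J$ with the smallest values of $D^*(y_j)$.

Because $0\le\omega_j\le1$ and $\sum_{j\in J}\omega_j\ge n-n_0$, the sum of these smallest values is at most $\sum_{j\in J}\omega_jD^*(y_j)$. Hence (3) and (4) give $G(x)-G(y)\le\sum_jW_j$. ∎

### 3.2 Recovery when more than a third of the nonzero loadings are pure

Define the *margin* of $\Lambda$ by
$$d=\min_{r\ne s}\,\big[\,2(m_r+m_s)-(n_r+n_s)\,\big].$$
The margin is positive exactly when, in each pair of columns, more than one third of the nonzero loadings belong to pure items. The following is our main result.

**Theorem 2:** Let $\Lambda$ be normalized with margin $d$, and let $Q$ be defined by a monotone concave CLF. For every orthogonal $T$,
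$$Q(\Lambda T)-Q(\Lambda)\ge\frac d4\,S(T).\tag{5}$$
If $d\ge0$, then $\Lambda$ minimizes $Q$ among all its rotations. If $d>0$, every minimizer is obtained from $\Lambda$ by permuting columns and changing their signs.

**Proof:** By Theorem 1, Lemma 3 applies with $\kappa=2$. This gives (5). By Lemma 1, $S(T)>0$ unless $T$ is a signed permutation matrix, in which case $S(T)=0$. ∎

For example, if each factor has four pure items, each factor may also carry up to seven complex items with arbitrary loadings. The complex items may be identical to one another or arbitrarily close to pure, and they may load on every factor.

### 3.3 The fraction cannot be reduced

Number the factors so that $m_1\le m_2\le\cdots\le m_k$. By Theorem 2, any collection of fewer than $m_1+m_2$ complex items leaves the solution exact and unique. An exchange argument of the kind used for breakdown points (Donoho and Huber, 1983) shows that this number is best possible.

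**Theorem 3:** Let $1\le m_1\le\cdots\le m_k$ be given integers.

(a) There are two normalized matrices, each with these pure counts, $m_1+m_2$ complex rows, and margin zero, that are rotations of one another and differ by more than the order and signs of columns. Thus no rotation method recovers both.

(b) There is a normalized matrix with these pure counts and $m_1+m_2+1$ complex rows that minimizes no criterion with a concave CLF.

**Proof:** Form $\Lambda$ from $m_r$ copies of the $r$-th coordinate vector for each $r$, together with $m_1$ copies of $(1,1,0,\dots,0)/\sqrt2$ and $m_2$ copies of $(1,-1,0,\dots,0)/\sqrt2$. Its margin is zero. Let $T$ act on the first two coordinates by
$$\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$$
and fix the others. Then $T$ exchanges the complex rows with the pure rows on the first two factors. The matrix $\Lambda T$ has the same counts as $\Lambda$, but different items are pure. This proves (a).

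For (b), append one more row $(1,1,0,\dots,0)/\sqrt2$. Then $Q(\Lambda T)-Q(\Lambda)=-\varphi(1/2)<0$. ∎

## 4 Other concave CLFs

Say that a concave CLF *tolerates* $\kappa\ge0$ if every normalized $\Lambda$, with any number of factors, that satisfies
$$n_r+n_s\le\kappa\,(m_r+m_s)\quad\text{for all }r\ne s$$
minimizes $Q$ among its rotations. Let $\kappa(h)$ be the supremum of the tolerated values.

Jennrich's theorem says that every concave CLF tolerates zero. The next theorem says when more is true. The answer depends on
$$C=\sup_{0<s\le t\le1}\frac{g(t)/t}{g(s)/s},$$
which lies in $[1,\infty]$.

**Theorem 4:** Every concave CLF satisfies
$$\frac{\gamma}{2C}\le\kappa(h)\le\min\Big(2,\frac{8}{\gamma C}\Big).$$
In particular $\kappa(h)>0$ if and only if $C$ is finite. Every monotone concave CLF has $\kappa(h)=2$.

**Proof:** The bound $\kappa(h)\le2$ follows from the example in Theorem 3(b) on letting the pure counts grow. The last assertion then follows from Theorem 2.

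For the lower bound assume $C<\infty$. If $0\le\eta<\xi\le1$, concavity of $h$ gives $g(\eta)\ge g(\xi)\eta^2/\xi^2$. Hence
$$g(\xi)-g(\eta)\le 2(\xi-\eta)\,g(\xi)/\xi\le2C\,g(\xi-\eta).$$
Let $x$ be a unit vector and $y=xT$. If $t_{rj}$ is dominant and $w=1-t_{rj}^2$, then $|x_r|\le|y_j|+\sqrt w$. By Lemma 1,
$$g(|x_r|)-g(|y_j|)\le2Ch(w)\le2CF(t_r)/\gamma.$$
If $t_r$ has no dominant element, then $g(|x_r|)\le2h(1/2)\le2F(t_r)/\gamma$. Dominant elements lie in distinct columns, so summing over the $r$ with $x_r\neq0$ gives (1) with $\kappa=\gamma/(2C)$. By Lemma 3 this value is tolerated.

For the remaining bound, suppose that a positive rational $\kappa=n/m$ is tolerated. Let $f(\theta)=\varphi(\sin^2\theta)$. Take two factors with $m$ pure rows each, and add $n$ copies of $(\cos\alpha,\sin\alpha)$, where $0<\alpha\le\pi/4$. Rotating the complex rows through $\theta\in(0,\alpha]$ toward the first axis cannot decrease $Q$, so
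$$\kappa\,[f(\alpha)-f(\alpha-\theta)]\le2f(\theta).$$
This holds for all such $\alpha$ and $\theta$. Summing over $N$ equal steps gives $\kappa f(\alpha)\le2Nf(\alpha/N)$.

Given $0<s\le t\le1$, choose $\alpha=\pi t/4$ and $N=\lceil t/s\rceil\le2t/s$. Since $\sin\alpha\ge t/\sqrt2$, Lemma 1 gives $f(\alpha)\ge\gamma h(t^2/2)\ge\gamma g(t)/2$. Since $\sin(\alpha/N)\le s$, we have $f(\alpha/N)\le g(s)$. Therefore $\kappa\gamma\, g(t)/t\le8g(s)/s$, and so $\kappa\gamma C\le8$. ∎

The quartimax and entropy CLFs have the standard forms $2w-w^2$ and $w(1-\log w)$. The Katz and Rohlf CLF is $1-e^{-w/b^2}$, and the linear right constant CLF is $\min(w/b^2,1)$ with $0<b<1$. In all four cases $g(s)/s\to0$ as $s\to0$, so $\kappa(h)=0$. Thus Theorem 2 cannot be extended to all concave CLFs, even with one third replaced by a fraction close to one. This agrees with the bias result of Cui et al. (2026) for smooth criteria.

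## 5 Some consequences

### 5.1 Sorted absolute loading plots

Jennrich (2004) compared rotations by plotting their absolute loadings in increasing order. Under the hypothesis of Theorem 2, the cumulative version of this plot is lowest at every point for $\Lambda$.

**Theorem 5:** Let $\Lambda$ be normalized with $d\ge0$. For every $\ell$, the sum of the $\ell$ smallest absolute loadings of $\Lambda$ is at most the corresponding sum for any rotation of $\Lambda$. Moreover, no rotation has more zeros than $\Lambda$.

**Proof:** The sum of the $\ell$ smallest absolute loadings equals
$$\max_{0\le b\le1}\Big[\sum_i\sum_r\min(|\lambda_{ir}|,b)-(pk-\ell)\,b\Big].$$
By Theorem 2, $\Lambda$ minimizes the expression in brackets for each $b$. The second assertion is Theorem 2 with $g(t)=1$ for $t>0$. ∎

### 5.2 Rows that are not normalized

For $g(t)=t^q$, $0<q\le1$, a row of length $\rho$ contributes $\rho^q$ times the loss of its normalized version. The proof of Lemma 3 is unchanged when rows carry nonnegative weights. For these losses Theorem 2 therefore holds without normalization, provided each row is counted with weight $\rho^q$ in $m_r$ and $n_r$. A positive weighted margin implies the orthogonal analog of condition C3 of Liu et al. (2023).

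### 5.3 Approximate zeros

Estimated loading matrices have no exact zeros. For the linear CLF, the resulting error in the rotation is at most proportional to the perturbation.

**Theorem 6:** Let $g(t)=t$, let $\Lambda$ be normalized with $d>0$, and let $E$ be a matrix whose rows have lengths $\varepsilon_i$. Suppose
$$\varepsilon=\frac{20\sqrt k}{d}\sum_i\varepsilon_i\le1.$$
If $T$ minimizes $Q((\Lambda+E)T)$, then $T$ is within Frobenius distance $\varepsilon$ of a signed permutation matrix.

**Proof:** At each rotation the perturbation changes $Q$ by at most $\sqrt k\sum\varepsilon_i$. Hence (5) gives
$$S(T)\le\frac{8\sqrt k}{d}\sum_i\varepsilon_i=0.4\,\varepsilon<\sqrt2-1=\varphi(1/2).$$
By Lemma 1 every row of $T$ has a dominant element. The positions and signs of these elements define a signed permutation matrix.

If $t_{rj}$ is dominant, the distance from $t_r$ to the corresponding row of that matrix is at most $\sqrt{2(1-t_{rj}^2)}$. Here $\gamma=2-\sqrt2$, so by Lemma 1 this is at most $(1+\sqrt2)F(t_r)$. The total distance is at most $(1+\sqrt2)S(T)\le\varepsilon$. ∎

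## 6 Discussion

For normalized orthogonal rotation with a monotone concave CLF, perfect simple structure can be replaced by a positive margin. When the margin is positive, all these CLFs have the same global minimizers, so the choice among them can be made on computational or statistical grounds. No other method can guarantee recovery from a smaller fraction of pure loadings.

The margin condition is sufficient and its constant is best possible, but it is not necessary for a particular matrix. It treats all complex items on a factor as if they pulled in the same direction. It does not cover every Thurstone simple structure, and in particular it does not cover the matrices in Tables 1 and 2 of Jennrich (2004). Our results also concern the global minimizer and do not say that a given algorithm will find it.

The oblique case is not treated here. Theorem 1 uses the lengths of both the rows and the columns of $T$, so an oblique version would need a different argument.

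## Appendix

The functions $D$ and $D^*$ are those defined in the proof of Theorem 1.

### Inequality (3)

**Lemma 4:** For a concave CLF and nonnegative unit vectors $x$ and $y$ of the same dimension,
$$G(x)-G(y)\le\sum_jD(x_j,y_j).$$

**Proof:** Let
$$M=\sum_{x_j>y_j}(x_j^2-y_j^2)=\sum_{x_j<y_j}(y_j^2-x_j^2).$$
We may assume $M>0$. If $x_j<y_j$, then $x_j^2\le1-M$ and $y_j^2\le1$. By concavity, the slope of $h$ over $[x_j^2,y_j^2]$ is at least its slope $H(M)/M$ over $[1-M,1]$. Hence
$$\sum_{x_j<y_j}[g(y_j)-g(x_j)]\ge H(M)\ge\sum_{x_j>y_j}H(x_j^2-y_j^2).$$
The result follows because $D(\xi,\eta)=g(\xi)-g(\eta)-H(\xi^2-\eta^2)$ for $\xi>\eta$. ∎

### An inequality in the plane

**Lemma 5:** Let $c^2+s^2=1$, $0\le s\le c$, and $0\le\zeta\le\xi\le1$. If $c\xi-s\sqrt{1-\xi^2}\le\zeta$, then
$$\xi+\sqrt{1-\xi^2+\zeta^2}\le(c+s)(1-\zeta)+2\zeta.$$

**Proof:** Write $\xi=\sin\alpha$, $\zeta=\sin\beta$, and $s=\sin\theta$, with $0\le\beta\le\alpha\le\pi/2$ and $0\le\theta\le\pi/4$. The hypothesis says $\alpha-\beta\le\theta$. Since $c+s$ increases with $\theta$, we may assume $\theta=\alpha-\beta$. Then $\xi^2-\zeta^2=\sin\theta\,\sin(\alpha+\beta)\ge s^2$, because $\theta\le\alpha+\beta\le\pi-\theta$.

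Put $e=c+s-1$, $u=\xi-\zeta$, and $v=\sqrt{1-\xi^2+\zeta^2}-\zeta$. These are nonnegative, and
$$u=c\zeta+s\cos\beta-\zeta\le s(1-\zeta)+e\zeta,\qquad v\le c-\zeta\le c(1-\zeta).$$
Using $2cs=2e+e^2$ and $c\le1$,
$$2uv\le(2e+e^2)(1-\zeta)^2+2e\zeta(1-\zeta)=2e(1-\zeta)+e^2(1-\zeta)^2.$$
The identity $(u+\zeta)^2+(v+\zeta)^2=1+\zeta^2$ may be written $(u+v+\zeta)^2=1+2uv$. Hence $u+v+\zeta\le1+e(1-\zeta)$. Adding $\zeta$ to both sides gives the result. ∎

### Inequalities (4)

**Lemma 6:** Let $g(t)=\min(t,b)$ with $0<b\le1$. Let $x$ be a nonnegative unit vector, and let $a$ be a vector with squared length $\omega\le1$ such that $\eta=\sum_r a_rx_r\ge0$. Put
$$W=G(a)-b\omega-G(\eta a^+)+g(\eta).$$

(a) If $a_r^2\le1/2$ for all $r$, then $W\ge\omega D^*(\eta)$.

(b) If $a_r^2>1/2$, then $W\ge D(x_r,\eta)$.

**Proof:** If $\eta\ge b$, then $D(x_r,\eta)=D^*(\eta)=0$ and $W\ge b(1-\omega)\ge0$. So assume $\eta<b$, and put $\psi(z)=g(z)-\eta z$. Then
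$$W=\sum_{a_i>0}\psi(a_i)+\sum_{a_i<0}g(|a_i|)-b\omega+\eta\ \ge\ \sum_i\psi(|a_i|)-b\omega+\eta.\tag{6}$$
On $[0,1]$ both $\psi$ and $g$ are nonnegative and concave, and both vanish at zero. Thus $\psi(z)/z^2$ and $g(z)/z^2$ are nonincreasing. In particular $\psi(z)\ge(b-\eta)z^2$, which gives $W\ge\eta(1-\omega)\ge0$.

*Part (a).* Let $z=\sqrt{(1+\eta^2)/2}$. Convexity in $\eta$ gives $z-\eta\le(1-\eta)/\sqrt2$. Hence
$$\psi(1/\sqrt2)=\min\Big(\frac{1-\eta}{\sqrt2},\ b-\frac{\eta}{\sqrt2}\Big)\ge g(z)-\eta.$$
Since $\psi(|a_i|)\ge2a_i^2\,\psi(1/\sqrt2)$ and $\eta\ge\omega\eta$, (6) gives
$$W\ge\omega\,[2g(z)-\eta-b]=\omega D^*(\eta).$$

*Part (b).* Write $t=|a_r|$ and $\xi=x_r$. Because $W\ge0$, we may assume $\xi>\eta$. Put $\xi'=\sqrt{1-\xi^2+\eta^2}$.

Among the other components of $a$, let $P$ be the Euclidean length of those with the sign of $a_r$, and let $N$ be the length of those with the opposite sign. Then $\omega=t^2+P^2+N^2$ and $P^2+N^2<1/2<t^2$. The Cauchy–Schwarz inequality gives
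$$t\xi-N\sqrt{1-\xi^2}\le\operatorname{sign}(a_r)\,\eta\le\eta.\tag{7}$$

Since $\psi(z)/z^2$ and $g(z)/z^2$ are nonincreasing, replacing each of the two groups by one component of the same length does not increase the middle expression in (6). For $a_r>0$ this gives
$$W\ge\psi(t)+\psi(P)+g(N)-b\omega+\eta.$$
For $a_r<0$ the first three terms are replaced by $g(t)+g(P)+\psi(N)$, which is at least as large because $N\le t$. In either case it suffices to prove
$$g(\xi)+g(\xi')-2\eta\le\psi(t)+\psi(P)+g(N)+b(1-\omega).\tag{8}$$

*Case 1: $t\ge b$.* Here $\psi(t)=b-\eta t$. If $N\ge b$, the right side of (8) is at least $2b-\eta$, and (8) holds. Otherwise $g(N)=N$.

Let $\nu=t^2+N^2\le1$ and $z=\min(\xi,b)$. Inequality (7) remains true with $z$ in place of $\xi$, so
$$\nu z=t\big(tz-N\sqrt{1-z^2}\big)+N\big(Nz+t\sqrt{1-z^2}\big)\le t\eta+N.$$
Since $t-\nu\le t-t^2\le1-t$, this gives $\nu(z-\eta)\le N+\eta(1-t)$. Also
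$$(1-\nu)(z-\eta)\le(P^2+1-\omega)(b-\eta)\le\psi(P)+b(1-\omega).$$
Adding these two inequalities to $g(\xi')-\eta\le b-\eta$ gives (8).

*Case 2: $t<b$.* Let $\sigma=\sqrt{P^2+N^2}$ and $\mu=\max(\xi,\xi')$. Because $P$, $N$, and $t$ are less than $b$, the right side of (8) is at least $(1-\eta)(t+\sigma)+b(1-\omega)$. We will show that
$$\xi+\xi'-2\eta\le(1-\eta)(t+\sigma)+\mu(1-\omega).\tag{9}$$
If $\mu\le b$, this implies (8) directly. If $\mu>b$, it implies (8) because $g(\xi)+g(\xi')\le\xi+\xi'-(\mu-b)$.

Let $\rho=\sqrt\omega$, $c=t/\rho$, $s=\sigma/\rho$, and $\zeta=\min(\xi,\eta/\rho)$. By (7), Lemma 5 applies. Since $\eta\le\zeta\le\eta/\rho$ and $c+s\le2$, it gives
$$\rho\,(\xi+\xi')\le t+\sigma+(2-c-s)\,\eta.\tag{10}$$

Next, $\rho\le1$, $\sigma\le t$, and $t^2>1/2$ imply
$$\rho-\sigma=\frac{t^2}{\rho+\sigma}\ge\frac{t^2}{1+t}\ge1-t.$$
Together with (7) this gives $\xi-\eta\le(1-t)\xi+\sigma\xi'\le\rho\mu$. Since $\xi'\le\mu$ and $c+s\ge1$, we obtain $\xi+\xi'\le(1+\rho)\mu+(c+s)\eta$. Therefore
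$$(1-\rho)(\xi+\xi')\le(1-\omega)\mu+(1-\rho)(c+s)\,\eta.\tag{11}$$
The sum of (10) and (11) is (9). ∎
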